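\documentclass[3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\begin{frontmatter}

\title{Sharp asymptotics for the cost of truncation in interval-valued
recursive least squares with random regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The interval-valued least squares estimator of Bako, Ndiaye and Blanco is made
recursive by summarizing all data older than $m$ steps in a box. We determine
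what this costs when the regressors are random, the noise bound is constant and
the identifier is in steady state. For $n$ parameters and white Gaussian
regressors, the estimator passes from exponential divergence to stability at
\[
m\sim n+\frac{1}{\ln(1/\lambda)}\,\ln\frac{1+\sqrt{1+8n^2(1-\lambda)/\pi}}{2}
\]
as $n\to\infty$, uniformly in the forgetting factor $\lambda\in(0,1)$. The
shortest horizon that works for every $\lambda$ is therefore asymptotic to
$2n^2/\pi$. For fixed $n$ and $\lambda\to1$, we find the exact growth rate and
the exact loss of tightness for stationary mixing regressors, under moment and
irreducibility conditions. Finally, we give a guaranteed estimator whose mean
relative excess width on independent Gaussian regressors is $O(\sqrt{n/m})$ for
$m\ge4n+32$, whatever the covariance and the forgetting factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}
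Bounded-error identification returns a set which is certain to contain the true
parameter vector as long as the noise respects known bounds
\cite{Milanese96,Jaulin01}. Boxes are the easiest such sets to use, but they are
hard to propagate. The linear image of a box is not a box, and the losses caused
by enclosing it again accumulate. This is the wrapping effect
\cite{Moore66,Neumaier93}.

Developing an idea of Gutman \cite{Gutman94}, Bako, Ndiaye and Blanco
\cite{BNB22} enclose the error of the recursive least squares (RLS) algorithm
with forgetting factor $\lambda$. The formula for the smallest enclosing box
involves the whole past. They therefore treat only the last $m$ samples exactly
and wrap the rest. They prove that the result stays bounded when
\begin{equation}\label{eq:mstar}
m>m^\star=\frac{\ln(n\gamma_2/\gamma_1)}{\ln(1/\lambda)},
\end{equation}
where $n$ is the number of parameters and $\gamma_1\le\gamma_2$ are uniform
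bounds on the eigenvalues of the information matrix. The number $m^\star$ tends
to infinity as $\lambda\to1$. For the values $n=4$ and $\lambda=0.99$ of their
randomly excited example it exceeds $137$ whatever the data, yet they observe
that a horizon of about $10$ is enough.

In this paper we ask where the stability threshold really lies for random
regressors, and how much width is lost above it. We work with a constant noise
bound and with the identifier in steady state. No probabilistic assumption is
made on the noise. There are three results.
\begin{enumerate}
\item Fix $n$ and $m$ and let $\lambda\to1$. For stationary mixing regressors
with suitable moments, the answer is governed by an explicit nonnegative matrix
$K_m$, which we assume irreducible. The estimator is stable if the spectral
radius of $K_m$ is below $1$ and diverges if it is above $1$. In the stable case,
truncation multiplies the radius by $(I-K_m)^{-1}$ (Theorem~\ref{thm:fixed}).
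The memory $1/(1-\lambda)$ of the identifier does not enter the criterion.
\item For white Gaussian regressors and $n\to\infty$, the threshold is given by
one closed formula, uniformly over $\lambda\in(0,1)$ (Theorem~\ref{thm:main}).
It ranges from $n$ for fast forgetting to $2n^2/\pi$ for slow forgetting. This is
our main result.
\item The quadratic horizon can be avoided. Summarizing the old data by a box and
an ellipsoid gives a guaranteed estimator which, under persistent excitation, is
bounded for every $m\ge0$. On independent Gaussian regressors it reaches any
fixed mean relative accuracy with $m=O(n)$, hence at the $O(n^2)$ cost per sample
of RLS itself (Theorem~\ref{thm:split}).
\end{enumerate}

The closest work is \cite{BNB22}; see also \cite{BA19} for tightest interval
estimators of a state. We know of no earlier instability theorem or exact
tightness formula for the truncated estimator. The widening of boxes by
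independent random matrices has been computed for neural networks
\cite{Shi21,Mao24}, and Lyapunov exponents of interval maps of recurrent networks
are measured in \cite{Xie26}. The RLS transition matrices are dependent, and they
can be close to the identity or exponentially ill-conditioned according to the
regime. In fixed dimension we use the classical averaging method \cite{BMP90},
applied to the absolute values of these matrices. Known remedies for wrapping
include ellipsoids \cite{Neumaier93}, zonotopes \cite{Kuhn98} and coordinates in
which the dynamics is positive \cite{Mazenc11}. Our third result borrows from the
first and the last of these, and Remark~\ref{rem:compare} compares it with them.
Streaming $\ell_1$ subspace embeddings \cite{Braverman20} compress sums of the
relevant type for arbitrary data. Their fast versions use random sampling and may
fail, whereas our enclosure always holds.

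\paragraph{Outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:tools} gives two
lemmas on random recursions. Sections~\ref{sec:fixed}, \ref{sec:large} and
\ref{sec:split} contain the three results. Section~\ref{sec:numbers} evaluates the
formulas on examples and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
Absolute values and inequalities between vectors or matrices are entrywise, and
$\succeq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean and
spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the
spectral radius and $\one$ for the vector of ones. For a vector $w>0$, the norm
$\|z\|_w=\max_i|z_i|/w_i$ and its induced matrix norm share the same symbol; for
$w=\one$ we write $\|\cdot\|_\infty$. For a random scalar, vector or matrix,
$\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The letter $C$ denotes constants, which are
absolute unless a subscript or the context says otherwise. Throughout,
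\[
\eps=1-\lambda,\qquad \ell=\ln(1/\lambda),\qquad\text{so that}\quad
\eps\le\ell\le\eps/\lambda .
\]

\section{Problem statement}\label{sec:problem}
\subsection{The tight and the truncated estimators}
We recall the construction of \cite{BNB22}. The data obey
\[
y(t)=x(t)^\top\theta^\circ+v(t),\qquad |v(t)-c_v(t)|\le r_v(t),
\]
where $\theta^\circ\in\Re^n$ is unknown and $c_v$, $r_v$ are known. A prior bound
$|\theta^\circ-c(0)|\le r(0)$ is given. For $\lambda\in(0,1)$ and $P(0)\succ0$, put
\[
P^{-1}(t)=\lambda P^{-1}(t-1)+x(t)x(t)^\top,\qquad q(t)=P(t)x(t),\qquad
A(t)=I-q(t)x(t)^\top .
\]
The center of the box is the RLS estimate
$c(t)=A(t)c(t-1)+q(t)(y(t)-c_v(t))$. Since $A(t)=\lambda P(t)P^{-1}(t-1)$, the
transition matrix $\Phi(t,k)=A(t)\cdots A(k+1)$ satisfies
\begin{equation}\label{eq:Phi}
\Phi(t,k)=\lambda^{t-k}P(t)P^{-1}(k),\qquad
\Phi(t,k)q(k)=\lambda^{t-k}P(t)x(k).
\end{equation}
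Solving the error equation gives $|\theta^\circ-c(t)|\le r(t)$, where
\begin{equation}\label{eq:tight}
r(t)=|\Phi(t,0)|r(0)+\sum_{k=1}^t\lambda^{t-k}|P(t)x(k)|\,r_v(k)
\end{equation}
is the \emph{tight radius}. The \emph{truncated radius} of horizon $m\ge1$ equals
$r(t)$ for $t\le m$, and afterwards
\begin{equation}\label{eq:trunc}
\hat r_m(t)=|\Phi(t,t-m)|\,\hat r_m(t-m)+b(t),\qquad
b(t)=\sum_{k=t-m+1}^t\lambda^{t-k}|P(t)x(k)|\,r_v(k).
\end{equation}
One always has $\hat r_m\ge r$.

\subsection{Random regressors}
\begin{assumption}\label{ass:standing}
We have $n\ge2$, $r(0)>0$ and a constant noise radius, normalized to $r_v\equiv1$.
The process $\{x(t)\}_{t\in\mathbb Z}$ is stationary and mixing in the sense of
ergodic theory. It has finite moments of all orders, and
$\Sigma=\E x(0)x(0)^\top\succ0$. The identifier is in steady state, that is,
\begin{equation}\label{eq:S}
S(t):=\eps P^{-1}(t)=\eps\sum_{k\le t}\lambda^{t-k}x(k)x(k)^\top .
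\end{equation}
Finally, $\limsup_{\lambda\to1}\|S(0)^{-1}\|_{L^p}<\infty$ for every $p<\infty$.
\end{assumption}

This assumption is in force from now on, except in Theorem~\ref{thm:split}(a).
Inverse moment conditions are customary in the analysis of RLS \cite{GLP93}. Ours
holds under the persistence of excitation (PE) condition used in \cite{BNB22},
\begin{equation}\label{eq:PE}
\alpha I\preceq\sum_{k=t+1}^{t+T}x(k)x(k)^\top\preceq\beta I
\quad\text{for all }t,\qquad \alpha>0,
\end{equation}
which gives $S(t)\succeq\alpha\lambda^{T-1}T^{-1}I$. It also holds for independent
Gaussian regressors by Lemma~\ref{lem:gauss} below, and in that case the inverse
moments are finite for every $\lambda$.

Let $M_j=|\Phi(jm,(j-1)m)|$. Whenever $\E\|S(0)^{-1}\|<\infty$, the subadditive
ergodic theorem \cite{Kingman73} shows that, almost surely and for any
submultiplicative norm,
\begin{equation}\label{eq:chi}
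\chi_m:=\lim_{J\to\infty}\frac{\ln\|M_J\cdots M_1\|}{Jm}
=\lim_{J\to\infty}\frac{\E\ln\|M_J\cdots M_1\|}{Jm}
=\inf_{J\ge1}\frac{\E\ln\|M_J\cdots M_1\|}{Jm}.
\end{equation}

\begin{definition}
The horizon $m$ is \emph{stable} if $\chi_m<0$ and \emph{unstable} if $\chi_m>0$.
\end{definition}

If $m$ is unstable, then $\|\hat r_m(t)\|\to\infty$ exponentially fast almost
surely, because $b\ge0$ and $r(t)\ge|\Phi(t,0)|r(0)>0$. If $m$ is stable, then
\eqref{eq:trunc} has a unique finite stationary solution $\hat r^\infty_m(t)$,
obtained by iterating backwards \cite[Theorem~1.1]{BP92}, and
$\hat r_m(t)-\hat r_m^\infty(t)\to0$ almost surely. Since the regressors may be
unbounded, this property takes the place of the uniform boundedness of
\cite{BNB22}. Likewise, $r(t)$ approaches
\[
r^\infty(t)=\eps\sum_{k\le t}\lambda^{t-k}|S(t)^{-1}x(k)| .
\]
We omit the time argument of stationary quantities when it is $0$.

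\paragraph{Problem}
Find the stable horizons, and compare $\hat r^\infty_m$ with $r^\infty$.

\section{Two lemmas on random recursions}\label{sec:tools}
For $G\ge0$ and $w>0$ we have $\|G\|_w=\max_i(Gw)_i/w_i$. Define also
$\nu_w(G)=\min_i(Gw)_i/w_i$.

\begin{lem}\label{lem:growth}
Let $w>0$ and let $J,k\ge1$ be integers.
\begin{enumerate}
\item[(a)] With $G=M_J\cdots M_1$, we have
$\E\ln\nu_w(G)\le Jm\chi_m\le\E\ln\|G\|_w$.
\item[(b)] $\nu_w(|F|)\ge1/\|F^{-1}\|_w$ for every invertible matrix $F$.
\item[(c)] $\chi_{km}\le\chi_m$.
\end{enumerate}
\end{lem}
\begin{proof}
On nonnegative matrices, $\nu_w$ is supermultiplicative and is at most
$\|\cdot\|_w$. So (a) follows from \eqref{eq:chi}. For (b), note that
$w\le|F||F^{-1}|w\le\|F^{-1}\|_w|F|w$. Part (c) follows from $|FF'|\le|F||F'|$.
\end{proof}

The second lemma locates a stationary solution from logarithmic moments alone.

\begin{lem}\label{lem:fixedpoint}
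Consider a sequence of recursions $z_k=G_kz_{k-1}+g_k$ with stationary ergodic
coefficients. Each has its own dimension, vector norm and induced matrix norm,
number $h\in(0,1]$ and deterministic vector $z^*$. Put $\zeta_k=G_kz^*+g_k-z^*$.
Suppose that, for a fixed $a>0$,
\[
\E\big(\ln\|G_0\|+ah\big)^++\E\ln(1+\|\zeta_0\|)=o(h)
\]
along the sequence. Then the stationary solutions eventually exist, and
$\|z_0-z^*\|\to0$ in probability.
\end{lem}
\begin{proof}
Eventually $\E\ln\|G_0\|<0$, and then
$z_0-z^*=\sum_{k\ge0}G_0\cdots G_{-k+1}\zeta_{-k}$. Fix $\eta\in(0,a/2)$ and let
$X_i=(\ln\|G_{-i}\|+ah)^++\ln(1+\|\zeta_{-i}\|)$. By the maximal ergodic
inequality, the event that $\sum_{i=0}^{k-1}X_i\le\eta hk$ for all $k$ has
probability at least $1-\E X_0/(\eta h)$, which tends to $1$. On this event,
\[
\prod_{i=0}^{k-1}\|G_{-i}\|\le e^{-(a-\eta)hk},\qquad
\sum_{i=0}^{k-1}\|\zeta_{-i}\|\le e^{\eta hk}-1 .
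\]
Summation by parts gives
\[
\|z_0-z^*\|\le\sum_{k\ge0}e^{-(a-\eta)hk}\big(e^{\eta h(k+1)}-e^{\eta hk}\big)
=\frac{e^{\eta h}-1}{1-e^{-(a-2\eta)h}}
\le\frac{e^{\eta}-1}{1-e^{-(a-2\eta)}} .
\]
The last bound tends to $0$ with $\eta$.
\end{proof}

\section{Slow forgetting in fixed dimension}\label{sec:fixed}
Define
\begin{equation}\label{eq:K}
Z=\Sigma^{-1}\frac1m\sum_{k=1}^mx(k)x(k)^\top,\qquad
(K_m)_{ij}=\begin{cases}\E|Z_{ij}|,&i\ne j,\\0,&i=j,\end{cases}\qquad
\bar r=\E|\Sigma^{-1}x(0)| .
\end{equation}
The off-diagonal entries of $Z$ have mean zero, and $K_m$ records what is left of
them after taking absolute values. The ergodic theorem gives $K_m\to0$ as
$m\to\infty$. The matrix $K_m$ is irreducible as soon as no off-diagonal entry of
$Z$ vanishes almost surely.

\begin{thm}\label{thm:fixed}
Let Assumption~\ref{ass:standing} hold, fix $m$, and suppose that $K_m$ is
irreducible. As $\lambda\to1$,
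\[
\frac{\chi_m}{1-\lambda}\to\rho(K_m)-1,
\]
and $r^\infty\to\bar r$ in probability. If $\rho(K_m)<1$, then moreover
$\hat r^\infty_m\to(I-K_m)^{-1}\bar r$ in probability.
\end{thm}
\begin{proof}
\textit{Expansion of one step.}
The matrix $S(0)$ is the convex combination, with weights $\eps^2N\lambda^{N-1}$,
of the averages $N^{-1}\sum_{-N<k\le0}x(k)x(k)^\top$, $N\ge1$. By the mean ergodic
theorem, $S(0)\to\Sigma$ in every $L^p$. The identity
$S^{-1}-\Sigma^{-1}=S^{-1}(\Sigma-S)\Sigma^{-1}$ then gives
\begin{equation}\label{eq:Sconv}
S(0)^{-1}\to\Sigma^{-1}\quad\text{in every }L^p .
\end{equation}
We may thus replace $S(0)^{-1}$ by $\Sigma^{-1}$ in $r^\infty$, and the same
averaging yields $r^\infty\to\bar r$.

Put $\tau=m\eps$, $\Phi_j=\Phi(jm,(j-1)m)$, $b_j=b(jm)$ and
$B_j=m^{-1}\sum_{(j-1)m<k\le jm}\lambda^{jm-k}x(k)x(k)^\top$. By \eqref{eq:Phi},
\begin{equation}\label{eq:nearI}
\Phi_j=I-\tau S(jm)^{-1}B_j,\qquad
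\Phi_j^{-1}=I+\tau\lambda^{-m}S((j-1)m)^{-1}B_j .
\end{equation}
Let $Z_j$ be the matrix $Z$ computed on the $j$th block. Let $Y_j$ have the
off-diagonal entries of $|Z_j|$ and the diagonal entries of $-Z_j$. Let $\beta_j$
be the average of $|\Sigma^{-1}x(k)|$ over the block. Since
$0\le|1-s|-(1-s)\le2s^2$ for real $s$, we obtain from \eqref{eq:Sconv} and
\eqref{eq:nearI} that
\[
M_j=I+\tau Y_j+o(\tau),\qquad b_j=\tau\beta_j+o(\tau)\qquad\text{in }L^2,
\]
uniformly in $j$ by stationarity. The sequence $(Y_j,\beta_j)$ is ergodic and does
not depend on $\lambda$. Its mean is $(L,\bar r)$, where $L=K_m-I$.

\textit{Averaging.}
Let $J=\lfloor1/\tau\rfloor$. Fix $z_0$, set $z_j=M_jz_{j-1}+b_j$, and write
$z_J=Gz_0+g$. Let $\bar z$ solve $\dot{\bar z}=L\bar z+\bar r$ with
$\bar z(0)=z_0$. The errors $\tilde z_j=z_j-\bar z(j\tau)$ satisfy
\[
\tilde z_j=\sum_{i=1}^j(M_i-I)\tilde z_{i-1}+R_j,\qquad
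R_j=\tau\sum_{i=1}^j\big[(Y_i-L)\bar z((i-1)\tau)+\beta_i-\bar r\big]+o(1),
\]
where the last term is uniform in $j\le J$, in probability. By the ergodic theorem,
the partial sums of $(Y_i-L,\beta_i-\bar r)$ up to any $j\le J$ are uniformly
$o(J)$. Summation by parts gives $\max_{j\le J}\|R_j\|\to0$ in probability.
Gronwall's inequality gives
$\|\tilde z_J\|\le\max_j\|R_j\|\exp(\sum_{i\le J}\|M_i-I\|)$, and the sum in the
exponent is bounded in $L^2$. As $z_0$ is arbitrary,
\begin{equation}\label{eq:avg}
G\to e^{L},\qquad g\to\int_0^1e^{sL}\bar r\,ds\qquad\text{in probability.}
\end{equation}

\textit{Passage to infinite time.}
Let $w>0$ be a Perron vector of $K_m$. By \eqref{eq:avg}, both $\ln\nu_w(G)$ and
$\ln\|G\|_w$ tend to $\rho(K_m)-1$ in probability. By Lemma~\ref{lem:growth}(b),
\[
-\sum_{j\le J}\|\Phi_j^{-1}-I\|_w\le\ln\nu_w(G)\le\ln\|G\|_w
\le\sum_{j\le J}\|\Phi_j-I\|_w .
\]
The outer terms are bounded in $L^2$ by \eqref{eq:nearI}, so the convergence holds
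in $L^1$. As $Jm\eps\to1$, Lemma~\ref{lem:growth}(a) gives the limit of
$\chi_m/\eps$.

Suppose that $\rho(K_m)<1$. Then $z^*=(I-K_m)^{-1}\bar r$ is an equilibrium of the
differential equation, so $\zeta=Gz^*+g-z^*\to0$ in probability. Also,
$\ln(1+\|\zeta\|_w)$ is at most a constant plus
$\sum_{j\le J}(\|\Phi_j-I\|_w+\|b_j\|_w)$, which is bounded in $L^2$. Hence
$\E\ln(1+\|\zeta\|_w)\to0$. We conclude by applying Lemma~\ref{lem:fixedpoint} to
the recursion taken $J$ steps at a time, with $h=1$ and $a=1-\rho(K_m)$.
\end{proof}

For independent Gaussian regressors the criterion is explicit. Let
\[
c_m=\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2+1)}
=\frac1\pi\int_0^\pi\sin^m s\,ds\sim\sqrt{\frac{2}{\pi m}},\qquad
f_i=\sqrt{\Sigma_{ii}(\Sigma^{-1})_{ii}} .
\]
The sequence $c_m$ decreases. The numbers $f_i^2\ge1$ are the variance inflation
factors of regression analysis.

\begin{cor}\label{cor:gauss}
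Let the $x(t)$ be independent $N(0,\Sigma)$ vectors and fix $m$. For $\lambda$
close enough to $1$, the horizon $m$ is stable if
\[
\sum_{i=1}^n\frac{c_mf_i}{1+c_mf_i}<1,
\]
and unstable if this sum exceeds $1$. For diagonal $\Sigma$ the stability condition
reads $(n-1)c_m<1$. In that case, for each $i$,
\[
\frac{\hat r^\infty_{m,i}}{r^\infty_i}\to\frac1{1-(n-1)c_m}
\quad\text{in probability as }\lambda\to1 .
\]
\end{cor}
\begin{proof}
For $i\ne j$, the Gaussian variables $(\Sigma^{-1}x)_i$ and $x_j$ are uncorrelated,
hence independent. Two independent standard Gaussian vectors $g,g'\in\Re^m$ satisfy
$\E|g^\top g'|=\sqrt{2/\pi}\,\E\|g\|=mc_m$. Therefore
$(K_m)_{ij}=c_m\sqrt{(\Sigma^{-1})_{ii}\Sigma_{jj}}$. Conjugation by
$\diag(\sqrt{\Sigma_{ii}})$ turns these entries into $c_mf_i$. The Perron vector of
the new matrix, normalized to have sum $1$, satisfies $\rho w_i=c_mf_i(1-w_i)$. So
$\rho=\rho(K_m)$ solves $\sum_ic_mf_i/(\rho+c_mf_i)=1$, and the left side decreases
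in $\rho$. For diagonal $\Sigma$ one has $K_m\bar r=(n-1)c_m\bar r$. Now apply
Theorem~\ref{thm:fixed}.
\end{proof}

\section{The threshold in large dimension}\label{sec:large}
\subsection{Statement}
In this section the $x(t)$ are independent $N(0,I_n)$ vectors. Put
\begin{equation}\label{eq:mc}
m_c(n,\lambda)=n+\frac1\ell\ln\frac{1+\sqrt{1+8n^2\eps/\pi}}2,\qquad
\kappa=n\lambda^m\sqrt{\frac{2\eps}{\pi(1-\lambda^m)}} .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:standing} hold with independent $N(0,I_n)$ regressors.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$
and all $\lambda\in(0,1)$, every horizon $m\ge(1+\delta)m_c$ is stable and every
horizon $m\le(1-\delta)m_c$ is unstable.
\item[(b)] If $n\to\infty$, $n\eps\to0$ and $\kappa\to\kappa_0\in[0,1)$, then $m$ is
eventually stable and
\[
\max_{1\le i\le n}\bigg|\frac{\hat r^\infty_{m,i}}{r^\infty_i}
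-\frac1{1-\kappa_0}\bigg|\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{thm}

The formula for $m_c$ contains three regimes:
\[
m_c\sim\begin{cases}
2n^2/\pi,&\eps\ll n^{-2},\\
\ln(n^2\eps)/(2\eps),&n^{-2}\ll\eps\ll n^{-1}\ln n,\\
n,&\eps\gg n^{-1}\ln n .
\end{cases}
\]
Since $\ln((1+\sqrt{1+4s})/2)\le s$, we have $m_c\le n+2n^2/\pi$, with equality in
the limit $\lambda\to1$. Hence the shortest horizon that is stable for all
$\lambda$ is $(1+o(1))\,2n^2/\pi$.

The proof has two parts. When $n\eps\to0$, all the row sums of $|\Phi(t,t-m)|$
concentrate around one number. Otherwise $S(t)$ may be very ill-conditioned, and we
use the eigenvalues of $\Phi(t,t-m)$ instead.

\subsection{Gaussian estimates}
We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\xi_j$ are independent, identically distributed and centered, then
$\|\sum_ja_j\xi_j\|_{L^4}\le C\|a\|_2\|\xi_1\|_{L^4}$.
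\item[(F2)] Let $W$ be a sum of $N\ge n+4$ of the matrices $x(k)x(k)^\top$. For
$s\ge1$ \cite[Proposition~10.4]{HMT11},
\[
\Prob\big(\|W^{-1}\|\ge e^2Ns^2/(N-n+1)^2\big)\le s^{-(N-n+1)} .
\]
\item[(F3)] If $f\ne0$ is a polynomial of degree at most $8$ in independent standard
Gaussian variables, then $\Prob(|f|\le s\|f\|_{L^2})\le Cs^{1/8}$ for $s>0$
\cite[Theorem~8]{CW01}. The constant does not depend on the number of variables, so
the bound passes to nonzero $L^2$ limits. Consequently
$\ln|f|\ge\ln\|f\|_{L^2}-X$ with $X\ge0$ and $\|X\|_{L^2}\le C$.
\end{enumerate}

\begin{lem}\label{lem:gauss}
For $p\ge1$, $\eta\in(0,1]$, $\lambda\in(0,1)$ and any summable real sequence $a$,
\begin{gather}
\Big\|\sum_ja_j\big(x(j)x(j)^\top-I\big)\Big\|_{L^p}
\le C_p\big(\sqrt n\,\|a\|_2+n\|a\|_\infty\big),\label{eq:bern}\\
\|S(0)-I\|_{L^p}\le C_p\big(\sqrt{n\eps}+n\eps\big),\qquad
\|S(0)^{-1}\|_{L^p}\le C_\eta\frac{\lambda^{-(1+\eta)n-4p}}{1+n\eps}.
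\label{eq:Sbounds}
\end{gather}
\end{lem}
\begin{proof}
For a unit vector $z$, Bernstein's inequality bounds
$|\sum_ja_j((z^\top x(j))^2-1)|$ by $C(\sqrt s\|a\|_2+s\|a\|_\infty)$ outside an
event of probability $2e^{-s}$ \cite[Theorem~2.8.2]{Vershynin18}. The norm of a
symmetric matrix is at most twice the largest absolute value of its quadratic form
on a $1/4$-net of the sphere, and there is such a net with at most $9^n$ points. A
union bound and integration give \eqref{eq:bern}. The first bound in
\eqref{eq:Sbounds} is a special case.

For the second, let $N=\lceil(1+\eta)n+4p+1/\ell\rceil$ and form $W$ from the last
$N$ regressors, so that $S(0)\succeq\eps\lambda^{N-1}W$. Since
$N-n\ge\max(4p,\eta N/2)$, (F2) gives $\|W^{-1}\|_{L^p}\le C_\eta/N$. It remains to
note that $\lambda^{-1/\ell}=e$ and $\eps N\ge n\eps+\eps+\eps/\ell\ge1+n\eps$.
\end{proof}

In the rest of this section we write
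\[
S=S(0),\quad S'=S(-m),\quad \mu=\lambda^m,\quad h=1-\mu,\quad
\Phi=\Phi(0,-m)=\mu S^{-1}S' .
\]
The difference $\Delta=S-S'$ equals $\sum_{j\ge0}a_jx(-j)x(-j)^\top$, with
$a_j=\eps\lambda^j$ for $j<m$ and $a_j=-h\eps\lambda^{j-m}$ for $j\ge m$. Thus
\begin{equation}\label{eq:a}
\sum_ja_j=0,\qquad\|a\|_\infty\le\eps,\qquad
\sigma^2:=\|a\|_2^2=\frac{2\eps h}{1+\lambda}.
\end{equation}

\subsection{Row sums when $n\eps\to0$}
\begin{lem}\label{lem:rows}
Let $n\to\infty$, $n\eps\to0$ and $m\ge n$. Put $u=n\sqrt{2\eps h/\pi}$. Then
\begin{gather}
\big\|\,|S^{-1}S'|\one-(1+u)\one\big\|_\infty=o(u)\quad\text{in }L^2,
\label{eq:rows}\\
\big\|b(0)-h\sqrt{2/\pi}\,\one\big\|_\infty=o(h),\qquad
\big\|r^\infty-\sqrt{2/\pi}\,\one\big\|_\infty=o(1)\quad\text{in }L^1,
\label{eq:forcing}\\
m\chi_m=-\ell m+(1+o(1))\ln(1+u).\label{eq:chiu}
\end{gather}
\end{lem}
\begin{proof}
Eventually $h\ge1-e^{-n\eps}\ge n\eps/2$, so $\eps\le\sigma\sqrt{2/n}$. Also
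$u\sim n\sigma\sqrt{2/\pi}$. By Lemma~\ref{lem:gauss} and \eqref{eq:a}, in every
$L^p$,
\begin{equation}\label{eq:small}
\|\Delta\|=O(\sqrt n\,\sigma),\qquad\|S^{-1}\|=O(1),\qquad
\|S^{-1}-I\|=O(\sqrt{n\eps}).
\end{equation}

\textit{Proof of \eqref{eq:rows}.}
We have $S^{-1}S'=I-\Delta-(S^{-1}-I)\Delta$. So the $i$th row sum of $|S^{-1}S'|$
differs from $1+\sum_{k\ne i}|\Delta_{ik}|$ by at most
$\|\Delta\|(1+\sqrt n\|S^{-1}-I\|)$. This bound does not depend on $i$ and is
$o(n\sigma)$ in $L^2$. Given the $i$th coordinates of all regressors, the entries
$\Delta_{ik}$ with $k\ne i$ are independent $N(0,\sigma_i^2)$ variables, where
$\sigma_i^2=\sum_ja_j^2x_i(-j)^2$. By (F1),
\[
\|\sigma_i/\sigma-1\|_{L^4}\le\|\sigma_i^2/\sigma^2-1\|_{L^4}
\le C\eps/\sigma\le Cn^{-1/2}.
\]
A second use of (F1) shows that
$(n\sigma)^{-1}\sum_{k\ne i}|\Delta_{ik}|=\sqrt{2/\pi}+O(n^{-1/2})$ in $L^4$. The
largest of the $n$ errors is therefore $O(n^{-1/4})$ in $L^4$.

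\textit{Proof of \eqref{eq:forcing}.}
Let $B=\eps\sum_{0\le j<m}\lambda^jx(-j)x(-j)^\top$. By \eqref{eq:bern},
$\E\|B\|\le h+C(\sqrt{n\eps h}+n\eps)=O(h)$. By the Cauchy--Schwarz inequality, the
$i$th entry of $b(0)$ differs from $\eps\sum_{0\le j<m}\lambda^j|x_i(-j)|$ by at most
$\sqrt{h\|B\|}\,\|S^{-1}-I\|$, which is $o(h)$ in $L^1$. The latter sum has mean
$h\sqrt{2/\pi}$. By (F1) its deviation is $O(\sqrt{\eps h})=O(hn^{-1/2})$ in $L^4$,
and we take the maximum over $i$ as before. The same argument with $m=\infty$ and
$h=1$ treats $r^\infty$.

\textit{Proof of \eqref{eq:chiu}.}
Let $X$ be either the largest or the smallest row sum of $|S^{-1}S'|$. By
\eqref{eq:rows}, $X=1+uU$ with $U\to1$ in $L^2$. The inverse of $S^{-1}S'$ is
$I+S'^{-1}\Delta$. So Lemma~\ref{lem:growth}(b) gives $X\ge1/(1+uU')$, where
$U'=\sqrt n\|S'^{-1}\|\|\Delta\|/u$ is bounded in $L^2$ by \eqref{eq:small}. By
concavity, $\ln(1+us)/\ln(1+u)$ lies between $1$ and $s$ for every $s\ge0$. Hence
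$\ln X/\ln(1+u)$ tends to $1$ in probability and is at most $1+|U|+U'$ in absolute
value. It therefore tends to $1$ in $L^1$. Apply Lemma~\ref{lem:growth}(a) with
$J=1$ and $w=\one$.
\end{proof}

\subsection{Lower bounds when $n\eps$ is not small}
Let $\Phi^0=\Phi-n^{-1}(\tr\Phi)I$ be the traceless part of $\Phi$.

\begin{lem}\label{lem:frob}
For all $n\ge2$, $\lambda$ and $m$,
\[
\E\ln\|\Phi^0\|_F-C\le m\chi_m\le\E\ln\|\Phi\|_F .
\]
\end{lem}
\begin{proof}
The upper bound follows from \eqref{eq:chi} with $J=1$. For the lower bound, expand
$\one^\top M_J\cdots M_1\one$ as a sum over paths of indices. Keep the $n(n-1)^J$
paths in which consecutive indices differ, and bound their arithmetic mean from
below by their geometric mean. All off-diagonal entries of $\Phi$ have the same law.
Taking logarithms and expectations and letting $J\to\infty$, we get
\begin{equation}\label{eq:paths}
m\chi_m\ge\ln(n-1)+\E\ln|\Phi_{12}| .
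\end{equation}

The law of $\Phi$ is invariant under orthogonal conjugation. So $\Phi_{12}$ has the
law of $\xi^\top\Phi^0\xi'$, where $(\xi,\xi')$ is a uniformly distributed
orthonormal pair independent of $\Phi$. Fix a traceless matrix $F\neq0$. Then
$\E(\xi^\top F\xi)^2\le2\|F\|_F^2/(n(n+2))$, and therefore
\[
\E(\xi^\top F\xi')^2=\frac{\E\|F^\top\xi\|^2-\E(\xi^\top F\xi)^2}{n-1}
\ge\frac{\|F\|_F^2}{(n-1)(n+2)} .
\]
Construct $(\xi,\xi')$ by orthonormalizing two independent standard Gaussian vectors
$g,g'$. The variable $R=\|g\|^3\|g'-\xi\xi^\top g'\|$ is independent of
$(\xi,\xi')$, and
\[
R\,\xi^\top F\xi'=\|g\|^2g^\top Fg'-(g^\top Fg)(g^\top g')
\]
is a polynomial of degree $4$. From (F3) and $\E\ln R\le\ln\|R\|_{L^2}$ we deduce
\[
\E\ln|\xi^\top F\xi'|\ge\ln\|F\|_F-\tfrac12\ln\big((n-1)(n+2)\big)-C .
\]
Take $F=\Phi^0$, conditionally on $\Phi$, and substitute in \eqref{eq:paths}.
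\end{proof}

\begin{lem}\label{lem:crude}
If $h\ge1/2$ and $n$ exceeds an absolute constant, there is a random variable
$X\ge0$ with $\|X\|_{L^2}\le C$ such that
\[
\ln\|\Phi^0\|_F\ge-\ell m+\ln(n\sqrt\eps)-2\ln(1+n\eps)-X .
\]
\end{lem}
\begin{proof}
Let $s=\tr S/n$, $s'=\tr S'/n$ and $D=sS'-s'S$. The matrix $F=\mu^{-1}S\Phi^0$ is
$S'$ minus a scalar multiple of $S$. Hence $D=sF-n^{-1}(\tr F)S$, and
\begin{equation}\label{eq:D}
\|D\|_F\le2\|S\|\|F\|_F\le2\mu^{-1}\|S\|^2\|\Phi^0\|_F .
\end{equation}
Next, $D_{12}=-\Delta_{12}+(s-1)S'_{12}-(s'-1)S_{12}$. The first term has $L^2$ norm
$\sigma\ge\sqrt{\eps/2}$. By (F1), $\|s-1\|_{L^4}\le C\sqrt{\eps/n}$ and
$\|S_{12}\|_{L^4}\le C\sqrt\eps$, so the other two terms are $O(\eps/\sqrt n)$ in
$L^2$. Thus $\E\|D\|_F^2\ge n(n-1)\eps/4$ for large $n$. Apply (F3) to $\|D\|_F^2$,
which has degree $8$. The claim follows from \eqref{eq:D} and the bound
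$\|S\|_{L^2}\le C(1+n\eps)$.
\end{proof}

This bound is sufficient when $n\ell$ is bounded. For larger $n\ell$ we must also
capture a factor of about $\lambda^{-n}$ caused by the ill-conditioning of $S$.

\begin{lem}\label{lem:spread}
Fix $\delta\in(0,1/2]$ and put $\Lambda=n\ell+\frac12\ln n$. Suppose that
$n\to\infty$, $n\ell\to\infty$, $m\ge n/4$ and $\ell m\le(1-\delta/2)\Lambda$. Then
\[
\E\ln\|\Phi^0\|_F\ge(\delta/4-o(1))\ln n .
\]
\end{lem}
\begin{proof}
The eigenvalues $\phi_1\ge\dots\ge\phi_n$ of $\Phi$ are the Courant--Fischer values
of the quotient $\mu\,z^\top S'z/z^\top Sz$, which lies in $(0,1]$. Put
$d=\lfloor\delta n/16\rfloor\le n/32$ and $k=\min(m,n-d)\ge n/4$. Let $V$ be a
$d$-dimensional subspace orthogonal to $x(0),\dots,x(-k+1)$, chosen measurably from
these vectors. Let $V_0$ be a fixed $d$-dimensional subspace. Define
\[
U_1=\max_{z\in V\setminus\{0\}}\frac{z^\top S(-k)z}{z^\top S'z},\qquad
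U_2=\max_{z\in V_0\setminus\{0\}}\frac{z^\top S'z}{z^\top Sz}.
\]
On $V$ we have $z^\top Sz=\lambda^kz^\top S(-k)z$. Hence
\begin{equation}\label{eq:eig}
\phi_d\ge\lambda^{m-k}/U_1,\qquad\phi_{n-d+1}\le\lambda^mU_2 .
\end{equation}
The subspace $V$ is independent of $(S(-k),S')$. So each of the four restricted
quadratic forms has the law of the matrix \eqref{eq:S} in dimension $d$. The
Cauchy--Schwarz inequality and \eqref{eq:Sbounds}, with $\eta=1$ and $p=2$, give
$\E U_i\le C\lambda^{-2d-8}\le C\lambda^{-3d}$ for large $n$.

Let $\mathcal B$ be the event $\phi_{n-d+1}>\phi_d/2$. On $\mathcal B$ we have
$U_1U_2>\lambda^{-k}/2$. Markov's inequality for $\sqrt{U_1U_2}$ yields
\[
\Prob(\mathcal B)\le C\lambda^{k/2-3d}\le Ce^{-n\ell/32}.
\]
Since $\ell m\to\infty$, Lemma~\ref{lem:crude} applies. It shows that the negative
part of $\ln\|\Phi^0\|_F$ is $O(\Lambda)$ in $L^2$. The contribution of $\mathcal B$
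to $\E\ln\|\Phi^0\|_F$ is thus at least $-C\Lambda e^{-n\ell/64}$, which is
$-o(\ln n)$.

Outside $\mathcal B$, use Schur's inequality and pair $\phi_i$ with $\phi_{n+1-i}$
for $i\le d$:
\[
\|\Phi^0\|_F^2\ge\sum_i\big(\phi_i-n^{-1}\tr\Phi\big)^2
\ge\frac d2(\phi_d-\phi_{n-d+1})^2\ge\frac d8\phi_d^2 .
\]
As $\ln\phi_d\le0$, it follows that
\[
\E\ln\|\Phi^0\|_F\ge(\tfrac12-o(1))\ln n+\E\ln\phi_d .
\]
If $k=m$, then $U_1=1$ and $\phi_d=1$. Otherwise $k=n-d$, and \eqref{eq:eig} with
Jensen's inequality gives
\[
\E\ln\phi_d\ge-(m-n+4d)\ell-C\ge-\tfrac12(1-\delta/2)\ln n-C,
\]
where we used $\ell m\le(1-\delta/2)\Lambda$ and $4d\le\delta n/2$. The claim
follows in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of (a)]
We may take $\delta\le1/2$. For instability it is enough to treat
$m_c/4\le m\le(1-\delta)m_c$. Indeed, any shorter horizon has a multiple in this
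range, and Lemma~\ref{lem:growth}(c) applies. If the statement were false, there
would be a sequence of counterexamples $(n,\lambda,m)$ with $n\to\infty$ and
$m\ge m_c/4$. After passing to a subsequence, we are in one of the following cases.

\textit{Case 1: $n\eps\to0$.}
Regard $u$ and $\kappa=\mu u/h$ as functions of a real variable $m>0$, and put
$\psi(m)=\ln(1+u)$. The equation $\psi(m)=\ell m$ is equivalent to $\kappa=1$, that
is, to $\mu^{-2}-\mu^{-1}=2n^2\eps/\pi$. Its solution is $m_0=m_c-n$. The function
$\kappa$ decreases, and $\kappa\ge\mu n\sqrt{2/(\pi m)}$ because $h\le m\eps$ for
$m\ge1$. Hence $\kappa\to\infty$ whenever $1\le m=O(n)$. It follows that
$m_0/n\to\infty$. In particular $m_0\sim m_c$, and our horizons eventually satisfy
$m\ge n$.

Both $u/\sqrt m$ and $\ln(1+u)/u$ are nonincreasing in $m$, and so is their product
$\psi(m)/\sqrt m$. Therefore $\psi(m)/(\ell m)$ is at most $\sqrt{m_0/m}$ for
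$m\ge m_0$ and at least $\sqrt{m_0/m}$ for $m\le m_0$. By \eqref{eq:chiu}, we
eventually have $\chi_m<0$ if $m\ge(1+\delta)m_c$, and $\chi_m>0$ if
$m\le(1-\delta)m_c$. This is a contradiction.

\textit{Case 2: $n\eps$ is bounded away from $0$.}
Here $\ell m_c=\Lambda+\frac12\ln(n\eps)+O(1)$ with $\Lambda=n\ell+\frac12\ln n$.
Since $n\eps\le\Lambda$, we have $\ell m_c\sim\Lambda\to\infty$. Use
$\|\Phi\|_F\le\mu\sqrt n\|S^{-1}\|\|S'\|$, Lemma~\ref{lem:frob}, Jensen's inequality
and \eqref{eq:Sbounds} with $p=1$ and $\eta=\delta/2$. This gives
\[
m\chi_m\le-\ell m+\tfrac12\ln n+\big((1+\delta/2)n+4\big)\ell+C_\delta
\le-\ell m+(1+\delta/2+o(1))\Lambda ,
\]
which is eventually negative for $m\ge(1+\delta)m_c$.

Now let $m_c/4\le m\le(1-\delta)m_c$. Then $h\to1$, $m\ge n/4$, and eventually
$\ell m\le(1-\delta/2)\Lambda$. Along a further subsequence, $n\ell$ is either
bounded or tends to infinity. If it is bounded, Lemma~\ref{lem:crude} gives
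\[
\E\ln\|\Phi^0\|_F\ge-\ell m+\tfrac12\ln n-O(1)\ge(\delta/4)\ln n-O(1).
\]
If it tends to infinity, Lemma~\ref{lem:spread} applies. Either way
$\E\ln\|\Phi^0\|_F\to\infty$, and Lemma~\ref{lem:frob} shows that eventually
$\chi_m>0$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Since $\kappa$ is bounded, the argument of Case~1 shows that eventually $m\ge n$. As
$\mu u=\kappa h$, \eqref{eq:rows} reads
\[
\big\|\,|\Phi|\one-\big(1-(1-\kappa_0)h\big)\one\big\|_\infty=o(h)
\quad\text{in }L^2 .
\]
Put $a=1-\kappa_0$ and $z^*=a^{-1}\sqrt{2/\pi}\,\one$. From $\ln s\le s-1$ we get
$\E(\ln\|\Phi\|_\infty+ah)^+=o(h)$, which implies stability. With
\eqref{eq:forcing} we also get $\E\|\,|\Phi|z^*+b(0)-z^*\|_\infty=o(h)$.
Lemma~\ref{lem:fixedpoint} now gives $\|\hat r^\infty_m-z^*\|_\infty\to0$ in
probability. Dividing by the limit of $r^\infty$ in \eqref{eq:forcing} finishes the
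proof.
\end{proof}

\section{Avoiding the quadratic horizon}\label{sec:split}
The difficulty with \eqref{eq:tight} is that the current matrix $P(t)$ appears inside
every absolute value. Write instead
\[
P(t)x(k)=q(k)+\big(P(t)x(k)-q(k)\big).
\]
The first term is known at time $k$, so it can be accumulated in a box which is only
ever multiplied by $\lambda$. The second term is small when $P$ fluctuates little,
and a quadratic bound on it can be updated exactly.

Fix $m\ge0$. Let $s(t)\in\Re^n$ and $\omega(t)\in\Re$ vanish for $t\le0$, and set
\begin{gather*}
s(t)=\lambda s(t-1)+|q(t)|r_v(t),\qquad
\omega(t)=\lambda\omega(t-1)+r_v(t)^2,\\
d_i(t)=\Big(\sum_{k=1}^{t-m}\lambda^{t-m-k}\big[P(t)x(k)-q(k)\big]_i^2\Big)^{1/2}.
\end{gather*}
The proposed radius is
\begin{equation}\label{eq:split}
\check r_m(t)=|\Phi(t,0)|r(0)
+\sum_{\max(0,t-m)<k\le t}\lambda^{t-k}|P(t)x(k)|\,r_v(k)
+\lambda^m\Big(s(t-m)+\sqrt{\omega(t-m)}\,d(t)\Big).
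\end{equation}

\begin{thm}\label{thm:split}
Let $m\ge0$.
\begin{enumerate}
\item[(a)] For arbitrary data and any $P(0)\succ0$, we have $\check r_m\ge r$, so the
box of center $c$ and radius $\check r_m$ contains $\theta^\circ$. It can be computed
with $O(n^2+nm)$ stored numbers and operations per sample. It is bounded if
\eqref{eq:PE} holds and $r_v$ is bounded.
\item[(b)] Under Assumption~\ref{ass:standing},
$\sup_t\E\|\check r_m(t)-r(t)\|\to0$ as $\lambda\to1$.
\item[(c)] If moreover the regressors are independent $N(0,\Sigma)$ vectors, then for
all $\lambda\in(0,1)$, $t$ and $i$,
\begin{equation}\label{eq:excess}
\frac{\E[\check r_{m,i}(t)-r_i(t)]}{\E r_i^\infty}
\le C\lambda^{m-2n-16}\sqrt{n(1-\lambda)} .
\end{equation}
For $m\ge4n+32$ the right side is at most $C\sqrt{n/m}$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) By the triangle and Cauchy--Schwarz inequalities,
$\sum_{k=1}^{t-m}\lambda^{t-m-k}|P(t)x(k)|r_v(k)$ differs from $s(t-m)$ by at most
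$\sqrt{\omega(t-m)}\,d(t)$. Hence
\begin{equation}\label{eq:sandwich}
r(t)\le\check r_m(t)\le r(t)+2\lambda^m\sqrt{\omega(t-m)}\,d(t).
\end{equation}
Under \eqref{eq:PE}, the sequences $x$, $P$ and $q$ are bounded. Together with
\eqref{eq:Phi} this gives boundedness.

For the implementation, let $R$, $H$ and $Q$ be the sums over $1\le k\le t$, with
weights $\lambda^{t-k}$, of $x(k)x(k)^\top$, $x(k)q(k)^\top$ and $q(k)q(k)^\top$.
Each obeys a one-step recursion, and
\[
d_i(t)^2=\big[P(t)R(t-m)P(t)-2P(t)H(t-m)+Q(t-m)\big]_{ii}.
\]
We have $P(t)=\lambda^{-1}A(t)P(t-1)$, and $A(t)$ is a rank-one modification of $I$.
So $\Phi(t,0)$, $P(t)R(t-m)$ and the $m$ vectors $P(t)x(k)$ can be updated in
$O(n^2+nm)$ operations. Only the diagonals of the remaining products are needed.

(b) Put $F(t)=S(t)^{-1}-\Sigma^{-1}$. Then
$P(t)x(k)-q(k)=\eps(F(t)-F(k))x(k)$, and $\omega\le1/\eps$. Therefore
\[
\omega(t-m)d_i(t)^2\le2\|F(t)\|^2\|S(t-m)\|
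+2\eps\sum_{k\le t-m}\lambda^{t-m-k}[F(k)x(k)]_i^2 .
\]
By stationarity and H\"older's inequality,
\begin{equation}\label{eq:wd}
\E\big[\omega(t-m)d_i(t)^2\big]
\le2\|F(0)\|_{L^3}^2\|S(0)\|_{L^3}+2\,\E[F(0)x(0)]_i^2 .
\end{equation}
The right side tends to $0$ by \eqref{eq:Sconv}, whose proof used only
Assumption~\ref{ass:standing}. Conclude with \eqref{eq:sandwich}.

(c) Whitening the regressors turns $[P(t)x(k)]_i$ into the scalar product of its
white counterpart with a fixed vector of length $\sqrt{(\Sigma^{-1})_{ii}}$. Both
$d_i$ and $r_i^\infty$ scale by this length. By rotation invariance we may therefore
take $\Sigma=I$. By symmetry,
\[
\E[F(0)x(0)]_i^2=n^{-1}\E\|F(0)x(0)\|^2\le C\|F(0)\|_{L^3}^2 .
\]
Moreover, \eqref{eq:Sbounds} with $\eta=1$ gives
\[
\|F(0)\|_{L^3}\le\|S(0)^{-1}\|_{L^4}\|S(0)-I\|_{L^{12}}
\le C\lambda^{-2n-16}\sqrt{\frac{n\eps}{1+n\eps}} .
\]
So the right side of \eqref{eq:wd} is at most $C\lambda^{-4n-32}n\eps$. In view of
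\eqref{eq:sandwich}, the bound \eqref{eq:excess} will follow from
$\E r_i^\infty\ge\sqrt{2/\pi}$.

To prove this, let $p_k=\eps\lambda^{-k}S(0)^{-1}x(k)$ for $k\le0$. Then
$r^\infty=\sum_k|p_k|$ and $\sum_kp_k^\top x(k)=n$. Fix $k$ and write
$\varrho=\|x(k)\|$. The law of $p_k$ is rotation invariant, so
$\E|[p_k]_i|=\sqrt{2/\pi}\,\E\|p_k\|/\E\varrho$. By the Sherman--Morrison formula,
$p_k^\top x(k)=\varrho^2f$ with $f=a/(1+a\varrho^2)$, where $a>0$ is independent of
$\varrho$. Given $a$, the function $f$ decreases in $\varrho$. Chebyshev's
association inequality, for the law of $\varrho$ weighted by $\varrho$, gives
$\E[\varrho^2f]\,\E\varrho\le n\,\E[\varrho f]$. Since $\|p_k\|\ge\varrho f$, we
obtain
\[
\E|[p_k]_i|\ge\sqrt{2/\pi}\;n^{-1}\E[p_k^\top x(k)] .
\]
Summing over $k$ proves the claim.

Finally, if $m\ge4n+32$, then
$\lambda^{m-2n-16}\sqrt{n\eps}\le\sqrt{n\eps e^{-m\eps}}\le\sqrt{n/m}$.
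\end{proof}

\begin{rem}\label{rem:compare}
For $m=0$, \eqref{eq:split} is a one-step recursion, and it is asymptotically tight
as $\lambda\to1$. Neither of its classical ingredients achieves this alone. Take
independent Gaussian regressors in steady state. The purely ellipsoidal bound
$\sqrt{\omega P_{ii}}$ tends to $\sqrt{\pi/2}\,\bar r_i$. A box propagated in the
coordinates $P^{-1}(t)(\theta^\circ-c(t))$, in which the transition matrix is
$\lambda I$, gives the limit $|\Sigma^{-1}|\,\E|x(0)|$. Its $i$th entry is at least
$f_i\bar r_i$, and $f_i$ can be arbitrarily large.
\end{rem}

\section{Some numerical values}\label{sec:numbers}
The numbers below are evaluations of Corollary~\ref{cor:gauss} for white Gaussian
regressors in the limit $\lambda\to1$. They do not come from simulations.
\[
\begin{array}{l|cccc}
\text{number of parameters }n&2&4&10&20\\\hline
\text{shortest stable horizon}&1&6&52&230
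\end{array}
\]
In the same limit the bound \eqref{eq:mstar} is infinite. Since $c_1=2/\pi$, the
cheapest estimator, with $m=1$, is stable for $n=2$ and unstable for every $n\ge3$.

Stability is much less demanding than tightness. For $n=4$, the ratio of the
truncated radius to the tight one is $16$ at $m=6$, about $2.12$ at $m=20$ and about
$1.51$ at $m=50$. An excess of $10\%$ requires a horizon of about $700$. The radius
\eqref{eq:split} has no excess in this limit, already for $m=0$.

The example of \cite{BNB22} has dependent regressors. The relevant object there is
the matrix \eqref{eq:K}, which we have not evaluated for that system.

\section{Conclusion}\label{sec:conclusion}
For random regressors and slow forgetting, the horizon needed by the truncated
estimator is set by the sampling fluctuations of the regressor covariance over $m$
steps, and not by the memory of the identifier. For white Gaussian regressors in
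large dimension we have located the threshold for all forgetting factors. It grows up
to $2n^2/\pi$, whereas a box combined with an ellipsoid is accurate on the same data
with a horizon of order $n$.

The threshold results are asymptotic. We give no explicit value of $n_0$ in
Theorem~\ref{thm:main}, and Theorem~\ref{thm:fixed} does not decide the case
$\rho(K_m)=1$. It would be useful to have the large-dimensional formula for
regressors with a shift structure, and the corresponding tightness laws for drifting
parameters.

\end{document}
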